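\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pn}{\mathcal{P}_N}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\DeclareMathOperator{\prox}{\mathbf{prox}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
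\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}

\title{Optimal Use of Predictions in Smoothed Online Convex Optimization with Uniformly Convex Stage Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smoothed online convex optimization with a quadratic switching cost, a lookahead window of length $W$, and possibly non-smooth stage costs that are $p$-uniformly convex for some $p>2$. We determine the minimax dynamic regret per unit path length of the stage minimizers, and find that its exponent depends on the dimension. The rate is $\Theta(W^{-p/(p-2)})$ on the line and $\Theta(W^{-(p+2)/(2(p-2))})$ in every higher dimension. With a fixed step size, the Receding Horizon Alternating Proximal Descent (RHAPD) algorithm of Senapati, Shenai and Rajawat attains exactly half of the optimal exponent in both cases. We propose RHAPD with Ramps (RHAPD-R), which changes only the step sizes and attains the minimax rate for all $p$ and all dimensions at once. It needs no convexity parameter, and its bound involves no Lipschitz constant, diameter or horizon. For merely convex costs on a ball, the same algorithm attains the optimal rates $W^{-1}$ on the line and $W^{-1/2}$ in higher dimensions.
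\end{abstract}

\section{Introduction}
A system that acts repeatedly in a changing environment usually pays both for being in the wrong state and for changing its state. Smoothed online convex optimization (SOCO) models this by charging a stage cost $f_t(x_t)$ and a switching cost, here $\frac\gamma2\norm{x_t-x_{t-1}}^2$, for the action $x_t\in\mathbb R^d$ at each time $1\le t\le N$. In tasks such as trajectory tracking and power dispatch the near future can be forecast. This leads to \emph{SOCO with predictions}, in which $x_t$ may depend on $f_1,\dots,f_{t+W-1}$. The value of the forecast is measured by how fast the dynamic regret falls with $W$, relative to the path length $\pn$ of the stage minimizers.

For strongly convex stage costs the decay is exponential. Li, Qu and Li \cite{lql} proved this for smooth costs and gave an exponential lower bound. Senapati, Shenai and Rajawat \cite{ssr} treated non-smooth costs with Receding Horizon Alternating Proximal Descent (RHAPD), which carries out $W$ sweeps of proximal coordinate descent online. Receding Horizon Alternating Minimization (RHAM) is a special case.

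Strong convexity excludes costs that tolerate small errors, such as $\norm{x-u_t}^4$. It is noted in \cite[Remark 4]{ssr}, without a stated bound, that the analysis extends to $p$-uniformly convex costs with $p>2$. The direct extension loses the path length, however. The total cost is uniformly convex only with a modulus proportional to $N^{1-p/2}$, and the resulting {\L}ojasiewicz inequality gives a bound of order $NW^{-p/(p-2)}$, however little the minimizers move. We therefore ask: \emph{for $p>2$, how much regret does one unit of path length cost, and does RHAPD pay more than it has to?} Table \ref{tab} gives the answer.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & $f_t$ & $d=1$ & $d\ge2$\\ \hline
RHGD, RHAG \cite{lql} & smooth + strongly convex & \multicolumn{2}{c|}{$\mathcal O(c^W)$, $c\in(0,1)$}\\ \hline
RHAPD \cite{ssr} & strongly convex & \multicolumn{2}{c|}{$\mathcal O(c^W)$, $c\in(0,1)$}\\ \hline
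RHAPD, RHAM (Theorem \ref{thm:fixed}) & $p$-uniformly convex & $\Theta\big(W^{-\frac{p}{2(p-2)}}\big)$ & $\Theta\big(W^{-\frac{p+2}{4(p-2)}}\big)$\\ \hline
RHAPD-R (Theorems \ref{thm:upper}, \ref{thm:lower}) & $p$-uniformly convex & $\Theta\big(W^{-\frac{p}{p-2}}\big)$ & $\Theta\big(W^{-\frac{p+2}{2(p-2)}}\big)$\\ \hline
RHAPD-R (Corollary \ref{cor}) & convex, on a ball & $\Theta(W^{-1})$ & $\Theta(W^{-1/2})$\\ \hline
\end{tabular}
\caption{Worst-case dynamic regret per unit path length. No online algorithm improves on the last two rows.}
\label{tab}
\end{table}

\subsection{Contributions}
We determine the minimax regret per unit path length up to a factor that depends only on $p$. The lower bound holds for randomized algorithms with unlimited computation. The upper bound is attained by RHAPD-R, which keeps the initialization of RHAPD and its $W$ proximal steps per stage, and uses step sizes that depend only on $\gamma$ and $W$. We also find the exact order of the regret of RHAPD with a fixed step size. For $p=4$ and $d\ge2$, for example, RHAPD has rate $W^{-3/4}$ and the optimal rate is $W^{-3/2}$.

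The dependence on the dimension comes from a lever effect. In the plane, two consecutive stage costs can have nearly parallel valleys that meet far from both minimizers. A displacement of the minimizer by about $R/\sqrt W$ then makes it worthwhile to travel a distance $R$ over $W$ stages. On the line this is impossible, since clipping a trajectory to the range of the nearby minimizers never increases a stage cost. Our upper bound shows that dimensions beyond two give the adversary nothing further.

\section{Related Work}
We review work on dynamic regret, on SOCO, and on the offline methods from which our analysis borrows.

\subsection{Dynamic Regret}
Path length bounds go back to Zinkevich \cite{zinkevich}, and the path length of the minimizers is used for strongly convex costs in \cite{mokhtari}. For convex costs on a bounded set, a quadratic switching cost and $W=1$, the greedy proximal algorithm has regret $\mathcal O(1+P)$ against any comparator of path length $P$ \cite{glsw,zhang}. That bound does not address longer windows.

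\subsection{Smoothed Online Convex Optimization}
Averaging fixed horizon control \cite{afhc} obtains a competitive ratio $1+\mathcal O(1/W)$ for linear switching costs by solving a $W$-stage problem at each time. Lin, Goel and Wierman \cite{lgw} obtain the same order whenever the stage costs grow at least as fast as the switching cost. For a quadratic switching cost this requires quadratic growth, which $p$-uniform convexity does not provide. The first-order methods of \cite{lql,lcl,lili,ssr} are analyzed under strong convexity. We know of no earlier minimax result for uniformly convex costs with predictions, nor of a separation between $d=1$ and $d=2$ in the exponent of $W$. As in \cite{lql}, our lower bound rests on the sensitivity of the offline optimum to costs beyond the window.

\subsection{Over-Relaxation and Restarts}
A sweep of RHAPD with step size above $1/(2\gamma)$ is a proximal form of successive over-relaxation \cite{young,cryer}. For linear systems it is classical that over-relaxation behaves like a damped wave equation \cite{garabedian} and that it helps to vary the relaxation parameter \cite{golub}. Chambolle and Pock \cite{cp} accelerate alternating proximal steps by adding extrapolation. Our potential function has the form used for FISTA \cite{fista}, and restarting on geometrically growing phases is a standard way to exploit uniform convexity \cite{nn,roulet}. These tools control an error summed over the whole horizon. To obtain a path length bound we localize them in time, with exponential weights in the manner of Agmon \cite{agmon}. The local bound of Lemma \ref{lem:local} is an algorithmic counterpart of the Keller--Osserman estimate \cite{keller,osserman}.

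\textbf{Notation}: Bold letters denote trajectories, such as $\bx=(x_1,\dots,x_N)$, and $\D x_t:=x_t-x_{t-1}$. Every feasible trajectory starts from the given point $x_0$, so the difference of two of them vanishes at $t=0$. Sums without limits run over $1\le t\le N$. The norm is Euclidean, $\iota_\cX$ is the convex indicator function of $\cX$, and $\prox_f(y):=\argmin_x f(x)+\frac12\norm{x-y}^2$.

\section{Problem Formulation}
Let $\cX\subseteq\mathbb R^d$ be closed and convex, with $x_0\in\cX$. The offline problem is
\begin{equation}
\min_{\bx\in\cX^N}\ J(\bx):=\sum\Big(f_t(x_t)+\frac\gamma2\norm{\D x_t}^2\Big),\tag{$\mathcal P$}
\end{equation}
and $\bx^\star$ denotes its solution. An online algorithm $\mathcal A$ knows $\cX,x_0,\gamma,N$ and chooses $x_t$ after seeing $f_1,\dots,f_{\min\{t+W-1,N\}}$. Its dynamic regret and the path length are
\[
\Reg(\mathcal A):=J(\bx^{\mathcal A})-J(\bx^\star),\qquad \pn:=\sum\norm{\D\theta_t},
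\]
where $\theta_t:=\argmin_{x\in\cX}f_t(x)$ and $\theta_0:=x_0$.

\begin{assumption}\label{uc}
The stage costs $f_t:\mathbb R^d\to\mathbb R_+$ are convex, and there are $p>2$ and $K>0$ such that
\[
f_t(y)\ge f_t(x)+\ip{v}{y-x}+K\norm{y-x}^p\qquad\text{for all }x,y\in\cX,\ v\in\partial f_t(x).
\]
\end{assumption}
Since $\partial(f_t+\iota_\cX)=\partial f_t+\partial\iota_\cX$, the inequality also holds for all subgradients of $f_t+\iota_\cX$.

Our results are stated in terms of two functions of a time scale $L\ge1$:
\begin{equation}\label{rate}
\delta(L):=\Big(\frac{\gamma}{KL^2}\Big)^{\frac1{p-2}},\qquad
\cR_d(L):=\begin{cases}\gamma\,\delta(L)/L,& d=1,\\ \gamma\,\delta(L)/\sqrt L,& d\ge2.\end{cases}
\end{equation}
At the distance $\delta=\delta(L)$, the cost $KL\delta^p$ of an error lasting $L$ stages is comparable to the cost $\gamma\delta^2/L$ of removing it over $L$ stages.

\section{RHAPD-R for Uniformly Convex Stage Costs}
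We first let the step sizes of RHAPD vary between sweeps and specify the proposed schedule. We then bound its regret.

\subsection{Receding Horizon Alternating Proximal Descent with Ramps}
As in \cite{ssr}, set $x_t^{(0)}=\theta_{t-1}$ and $x_0^{(k)}=x_0$. Sweep $k$ computes, for $t=1,\dots,N$,
\begin{equation}\label{update}
x_t^{(k)}=\begin{cases}
\prox_{\tau_kf_t+\iota_\cX}\Big(x_t^{(k-1)}-\gamma\tau_k\big(2x_t^{(k-1)}-x_{t-1}^{(k)}-x_{t+1}^{(k-1)}\big)\Big),&t<N,\\[1mm]
\prox_{\tau_k'f_N+\iota_\cX}\Big(x_N^{(k-1)}-\gamma\tau'_k\big(x_N^{(k-1)}-x_{N-1}^{(k)}\big)\Big),&t=N.
\end{cases}
\end{equation}
We write the step sizes as
\[
\tau_k=\frac{s_k}{\gamma(s_k+1)},\qquad \tau_k'=\frac{s_k}{\gamma m},\qquad 1\le s_k\le m .
\]
By induction, $x_t^{(k)}$ depends only on $f_1,\dots,f_{t+k-1}$. Hence $\bx^{(W)}$ can be played online for any schedule. This is the Offline-Online Lemma of \cite{ssr}.

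\emph{Fixed-step RHAPD} will mean $s_k\equiv s\ge1$ and $m\in\{s,s+1\}$. With $m=s+1$ this covers every constant step size in $[\frac1{2\gamma},\frac1\gamma)$, including the value $0.8/\gamma$ used in the experiments of \cite{ssr}. With $s=m=1$ it is RHAM.

A \emph{ramp} of length $n$ consists of $n$ consecutive sweeps with parameters $s=1,\frac32,2,\dots,\frac{n+1}2$. Its $i$-th step size is $\frac{i+1}{\gamma(i+3)}$. Let $\nu\ge0$ be the largest integer with $2^{\nu+1}-2\le W/2$. \emph{RHAPD-R} sets $m=W$ and runs $W-2^{\nu+1}+2$ ramps of length one, followed by ramps of lengths $2,4,\dots,2^\nu$. Since $2^\nu>W/8$,
\begin{equation}\label{ramps}
\text{there are at least $W/2$ ramps, and the $i$-th from the end ($i\ge0$) has length at least $2^{-i}W/8$.}
\end{equation}
Algorithm \ref{alg} gives the online implementation.

\begin{algorithm}[h]
\caption{\textbf{RHAPD} with \textbf{R}amps (RHAPD-R)}\label{alg}
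\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0,\cX,\gamma,W,N$
\STATE Set $m=W$, let $s_1,\dots,s_W$ be the ramp schedule, and set $x_1^{(0)}=x_0$
\FOR{$t=2-W$ to $N$}
\STATE If $t+W\le N$, set $x_{t+W}^{(0)}=\theta_{t+W-1}$
\STATE For $i=\min\{t+W-1,N\}$ down to $\max\{t,1\}$, compute $x_i^{(t+W-i)}$ by \eqref{update}
\STATE If $t\ge1$, play $x_t^{(W)}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Bound for RHAPD-R}\label{sec:analysis}
We analyze both schedules together, for $W\ge2$. Dividing actions by $\delta(1)$ and costs by $\gamma\delta(1)^2$, we assume in all proofs that $\gamma=K=1$. We also absorb $\iota_\cX$ into $f_t$. The symbol $\lesssim$ hides a constant that depends only on $p$ and, for fixed steps, on $s$. Put
\[
h:=\frac1{4W}\ \text{ for RHAPD-R},\qquad h:=\frac1{4s\sqrt W}\ \text{ for fixed steps},\qquad \delta:=\delta(1/h)=h^{\frac2{p-2}} .
\]
In both cases
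\begin{equation}\label{hprop}
h\le\frac1{4s_k},\qquad m\le\frac1h,\qquad h^2\sum_{k=1}^Ws_k\le\frac1{16}.
\end{equation}

A positive sequence $\psi=(\psi_t)_{t=0}^N$ is an \emph{admissible weight} if $(1+h)^{-1}\le\psi_t/\psi_{t-1}\le1+h$ for all $t$. With $m_t:=1$ for $t<N$ and $m_N:=m$, let
\[
\norm{\bz}_\psi^2:=\sum\psi_t\norm{z_t}^2,\qquad \norm{\bz}_{\psi,m}^2:=\sum m_t\psi_t\norm{z_t}^2 .
\]
Optimality of $\bx^\star$ means that $g_t^\star:=\D x_{t+1}^\star-\D x_t^\star\in\partial f_t(x_t^\star)$, where $\D x^\star_{N+1}:=0$. Therefore
\[
\tilde f_t(z):=f_t(x_t^\star+z)-f_t(x_t^\star)-\ip{g_t^\star}{z}\ge\norm z^p .
\]
Writing $\bz=\bx-\bx^\star$, define the weighted cost and the weighted regret by
\[
J_\psi(\bx):=\sum\psi_t\Big(f_t(x_t)+\tfrac12\norm{\D x_t}^2\Big),\qquad
E_\psi(\bx):=\sum\psi_t\Big(\tilde f_t(z_t)+\tfrac12\norm{\D z_t}^2\Big).
\]
For $\psi\equiv1$ we have $E_\psi(\bx)=J(\bx)-J(\bx^\star)$, by identity \eqref{identity} in Appendix A. The regret is thus a sum of non-negative terms, one per stage.

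We split this sum according to how much the minimizers move nearby. If $\pn=0$, all iterates equal $x_0$ and the regret is zero, so let $\pn>0$. With $q:=(1+h)^{-1/2}$, define for $t\in\mathbb Z$
\begin{equation}\label{weights}
a_t:=\sum_{i=1}^Nq^{|t-i|}\norm{\D\theta_i},\qquad \chi_t:=\frac{a_t}{\eta+a_t},\qquad
\eta:=\begin{cases}\delta,&d=1,\\ \delta\sqrt h,&d\ge2.\end{cases}
\end{equation}
Since $q\le a_t/a_{t-1}\le1/q$ and $h/4\le1-q\le h/2$, we have
\begin{equation}\label{aprop}
\norm{\D\theta_t}\le a_t\le\pn,\qquad |\D a_t|\le h\min\{a_t,a_{t-1}\},\qquad \sum_{t\in\mathbb Z}a_t\lesssim\frac{\pn}h .
\end{equation}
The target bound is $Q:=h\delta^2\pn/\eta=\cR_d(1/h)\,\pn$. The analysis has four steps.
\begin{enumerate}[label=\roman*)]
\item \emph{Localizing the descent inequalities.} Lemmas \ref{lem:sweep} and \ref{lem:run} in Appendix A show that sufficient decrease and an accelerated potential inequality hold under every admissible weight, at the price of a constant factor over all $W$ sweeps.
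\item \emph{Tracking a comparator.} For $\bu\in\cX^N$ let $\Gamma_\psi(\bu):=\norm{\bu-\bth}_{\psi,m}^2+\norm{\D\bth}_{\psi,m}^2$. Lemma \ref{lem:track} in Appendix B shows that, for admissible $\psi$ and $\Phi\in\{J_\psi,E_\psi\}$,
\begin{equation}\label{track}
\Phi(\bx^{(W)})\lesssim\Phi(\bu)+h^2\,\Gamma_\psi(\bu).
\end{equation}
\item \emph{Finding a comparator where the minimizers move little.} Lemma \ref{lem:comp} in Appendix C shows that $1-\chi$ is admissible and that some $\bu\in\cX^N$ satisfies
\begin{equation}\label{quiet}
E_{1-\chi}(\bu)+h^2\,\Gamma_{1-\chi}(\bu)\lesssim Q .
\end{equation}
This is the only step that depends on the dimension.
\item \emph{Bounding the regret in an arbitrary window.} For $t\in\mathbb Z$ let $\varphi^t_i:=q^{2|i-t|}$. Lemma \ref{lem:local} in Appendix D shows that, for RHAPD-R with $W\ge5p/(p-2)$,
\begin{equation}\label{local}
E_{\varphi^t}(\bx^{(W)})\lesssim h\delta^2(1+a_t).
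\end{equation}
\end{enumerate}

\begin{theorem}[\textbf{Regret of RHAPD-R}]\label{thm:upper}
Under Assumption \ref{uc}, for all $d$, $N$ and $W\ge5p/(p-2)$,
\[
\Reg(\text{\rm RHAPD-R})\le C_p\,\cR_d(W)\,\pn ,
\]
where $C_p$ depends only on $p$.
\end{theorem}
\begin{proof}
The regret equals $E_{1-\chi}(\bx^{(W)})+E_\chi(\bx^{(W)})$. The first term is $\lesssim Q$ by \eqref{track} and \eqref{quiet}.

For the second term, $a_t\ge q^{|t-i|}a_i$ implies $\chi_t\ge q^{|t-i|}\chi_i$. Hence
\[
\sum_{t\in\mathbb Z}\chi_t\varphi_i^t\ge\chi_i\sum_{j\ge0}q^{3j}\ge\frac{\chi_i}{2h}.
\]
Since $\eta\le1$, we also have $\chi_t(1+a_t)\le a_t/\eta$. Using \eqref{local} and then \eqref{aprop},
\[
E_\chi(\bx^{(W)})\le2h\sum_{t\in\mathbb Z}\chi_tE_{\varphi^t}(\bx^{(W)})\lesssim\frac{h^2\delta^2}\eta\sum_{t\in\mathbb Z}a_t\lesssim Q .
\]
Finally, $Q=\cR_d(4W)\pn\le\cR_d(W)\pn$.
\end{proof}

\section{Lower Bounds}
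We construct one family of instances. We use it first against all online algorithms and then, at a shorter time scale, against fixed-step RHAPD.

\subsection{Hard Instances}\label{sec:hard}
Translate so that $x_0=0$. Fix $c_0\in(0,\frac14]$ with $2^{2p-1}c_0^{p-2}\le\frac1{512}$. Given integers $\ell\ge2$ and $n\ge1$ and signs $\sigma\in\{-1,1\}^n$, put
\[
N=n\ell+1,\qquad R=c_0\,\delta(\ell),\qquad f_t(x)=f_t^0(x)+2^{p-2}\norm{x-\theta_t}^p .
\]
We call the times $t=j\ell$, $1\le j\le n$, \emph{events}. Let $x_{[i]}$ be the $i$-th coordinate of $x$.
\begin{itemize}
\item For $d=1$, let $\xi=R$. At the $j$-th event, $\theta_t=\sigma_jR$ and $f_t^0(x)=\frac12(x-\sigma_jR)^2$. At other times, $\theta_t=0$ and $f_t^0=0$.
\item For $d\ge2$, let $\xi=R\sqrt{3/\ell}$. At the $j$-th event, $\theta_t=(0,\xi,0,\dots,0)$ and
\[
f_t^0(x)=\tfrac12\big(x_{[2]}-\xi(1-\sigma_jx_{[1]}/R)\big)^2 .
\]
At other times, $\theta_t=0$ and $f_t^0(x)=2\xi|x_{[2]}|$. The valleys of the two costs meet at $x_{[1]}=\sigma_jR$.
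\end{itemize}
The function $2^{p-2}\norm x^p$ satisfies Assumption \ref{uc} with $K=1$ \cite[Lemma 4]{nesterov}, and hence so does $f_t$. Since $f_t(\theta_t)=0$, the minimizer of $f_t$ is indeed $\theta_t$. Thus $\pn=2n\xi$, and $2\xi\le\delta(\ell)$. The following lemma is proved in Appendix E.

\begin{lemma}\label{lem:hard}
Suppose that $\cX$ contains the ball of radius $\delta(\ell)$ around $0$. There is a trajectory $\by=\by(\sigma)$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For all $\bx\in\cX^N$, $\ J(\bx)-J(\bx^\star)\ge\frac12\sum\norm{\D x_t-\D y_t}^2-\frac{nR^2}{512\ell}$.
\item Let $\sigma$ be uniformly random and $(j-1)\ell<t\le j\ell$. If $w$ is a function of $(\sigma_i)_{i\ne j}$ and of randomness independent of $\sigma$, then $\Ex\norm{w-\D y_t}^2\ge\frac{R^2}{16\ell^2}$.
\end{enumerate}
\end{lemma}

\subsection{Regret Bound for Arbitrary Online Algorithms}
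\begin{theorem}[\textbf{Minimax lower bound}]\label{thm:lower}
Let $p>2$, $K>0$, $W\ge1$ and $P\ge\delta(W)$, and let $\cX$ contain the ball of radius $\delta(W)$ around $x_0$. There is a horizon $N$ such that every randomized online algorithm $\mathcal A$ has an instance satisfying Assumption \ref{uc} with $\pn\le P$ and
\[
\Ex\,\Reg(\mathcal A)\ge c_p\,\cR_d(W)\,P ,
\]
where $c_p>0$ depends only on $p$.
\end{theorem}
\begin{proof}
Take $\ell=2W$ and $n=\lfloor P/(2\xi)\rfloor\ge P/(4\xi)$, and draw $\sigma$ uniformly. For the $W$ times $(j-1)\ell<t\le j\ell-W$, the algorithm has not seen $f_{j\ell}$, so $\D x_t$ does not depend on $\sigma_j$. Lemma \ref{lem:hard} gives
\begin{equation}\label{lb}
\Ex\,\Reg(\mathcal A)\ge\frac{nW}2\cdot\frac{R^2}{16\ell^2}-\frac{nR^2}{512\ell}\ge\frac{nR^2}{128\ell}\ge\frac{R^2}{512\,\ell\xi}\,P .
\end{equation}
In both cases of the construction, $R^2/(\ell\xi)\ge c_0\cR_d(\ell)/\sqrt3$. Some choice of $\sigma$ attains at least the average.
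\end{proof}

\begin{rem}
For $d\ge2$, these instances have $J(\bx^\star)\le J(\bth)=\frac12\sum\norm{\D\theta_t}^2=3nR^2/\ell$. By \eqref{lb}, the worst-case ratio of the regret to the \emph{squared} path length does not tend to zero as $W$ grows, and the competitive ratio does not tend to one.
\end{rem}

Merely convex costs behave as the case $p=\infty$.

\begin{corollary}[\textbf{Convex stage costs}]\label{cor}
Let $\cX$ be bounded, let $f_t:\mathbb R^d\to\mathbb R_+$ be convex, and let $\theta_t$ be the minimizers used in the initialization. For $W\ge2$ and an absolute constant $C$,
\[
\Reg(\text{\rm RHAPD-R})\le C\gamma\diam(\cX)\,\pn\cdot\begin{cases}W^{-1},&d=1,\\W^{-1/2},&d\ge2.\end{cases}
\]
If $\cX$ is a ball centered at $x_0$, no online algorithm improves this bound by more than an absolute factor.
\end{corollary}
\begin{proof}
Scale so that $\gamma=\diam(\cX)=1$, and set $\delta:=1$ in Section \ref{sec:analysis}. Steps i) and ii) use only convexity. In Appendix C, uniform convexity serves only to prove \eqref{absorb}, which now follows from $f_t(u_t)\le f_t(x_t^\star)$ and $\norm{z_t}\le1$. For \eqref{local}, every $\bx\in\cX^N$ has $\norm{\bx-\bx^\star}^2_{\varphi^t,m}\lesssim1/h$. Lemma \ref{lem:run}, applied to the last ramp with $\bu=\bx^\star$, then gives $E_{\varphi^t}(\bx^{(W)})\lesssim h$. The proof of Theorem \ref{thm:upper} now applies unchanged.

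For the lower bound, use Theorem \ref{thm:lower} with $p=4$ and with $K$ chosen so that $\delta(W)$ is the radius of $\cX$.
\end{proof}

\subsection{Regret Bound for RHAPD with a Fixed Step Size}
With a fixed step size, a window of length $W$ is worth only as much as an optimally used window of length $\sqrt W$.

\begin{theorem}[\textbf{Regret of fixed-step RHAPD and RHAM}]\label{thm:fixed}
Fix $s\ge1$ and let $W\ge2$.
\begin{enumerate}[label=(\alph*)]
\item If Assumption \ref{uc} holds and $\norm{\D\theta_t}\le\Lambda\,\delta(1)$ for all $t$, then
\[
\Reg(\text{\rm RHAPD})\le C_{p,s,\Lambda}\,\cR_d(\sqrt W)\,\pn .
\]
\item Let $P\ge\delta(\sqrt W)$, and let $\cX$ contain the ball of radius $\delta(\sqrt W)$ around $x_0$. There is an instance as in (a), with $\Lambda=1$ and $\pn\le P$, on which
\[
\Reg(\text{\rm RHAPD})\ge c_{p,s}\,\cR_d(\sqrt W)\,P .
\]
\end{enumerate}
\end{theorem}
The condition on $\D\theta_t$ follows from the $G$-Lipschitz assumption of \cite{ssr}, which gives $\norm{\D\theta_t}^{p-1}\le G/K$.

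\begin{proof}
(a) Steps i)--iii) hold for fixed steps. Lemma \ref{lem:local} gives \eqref{local} with a constant that also depends on $\Lambda$. The proof of Theorem \ref{thm:upper} then bounds the regret by a multiple of $Q=\cR_d(4s\sqrt W)\pn$.

(b) Use the instances of Section \ref{sec:hard} with $\ell=4\lceil\lambda/h\rceil$ and $n=\lfloor P/(2\xi)\rfloor$, where $\lambda\ge1$ is chosen below. Then $4\lambda\le\ell h\le5\lambda$. We show that RHAPD barely moves midway between events, whereas $\by$ does.

The weight $\psi_t=(1+h)^{\min_{1\le j\le n}|t-j\ell|}$ is admissible, and it is at most $4$ within distance $1/h+1$ of an event. For $d\ge2$, take $\bu=\bth$. Then
\[
J_\psi(\bu)+h^2\Gamma_\psi(\bu)\le(\tfrac12+h^2m)\norm{\D\bth}_\psi^2\lesssim n\xi^2\le nR^2h .
\]
For $d=1$, take $u_t=\sum_{j=1}^n\sigma_jR\max\{0,1-h|t-j\ell|\}$, a sum of tents with disjoint supports. Since $R^{p-2}\le h^2$ and $m\le1/h$,
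\[
J_\psi(\bu)\lesssim n(R^2h+R^p/h)\lesssim nR^2h,\qquad \Gamma_\psi(\bu)\lesssim nR^2/h .
\]
In both cases \eqref{track} gives $J_\psi(\bx^{(W)})\le C\lambda nR^2/\ell$, where $C$ depends only on $p$ and $s$.

Let $I$ be the set of the $n\ell/2$ times with $(j-\frac34)\ell<t\le(j-\frac14)\ell$ for some $1\le j\le n$. On $I$ we have $\psi_t\ge(1+h)^{\lambda/h}\ge2^\lambda$, so
\[
\frac12\sum_{t\in I}\norm{\D x_t^{(W)}}^2\le C\lambda2^{-\lambda}\,\frac{nR^2}\ell .
\]
For uniformly random $\sigma$, Lemma \ref{lem:hard}(b) with $w=0$ gives $\Ex\sum_{t\in I}\norm{\D y_t}^2\ge nR^2/(32\ell)$. Using $\frac12\norm{x-y}^2\ge\frac14\norm y^2-\frac12\norm x^2$ in Lemma \ref{lem:hard}(a), we obtain
\[
\Ex\,\Reg(\text{RHAPD})\ge\Big(\frac1{128}-C\lambda2^{-\lambda}-\frac1{512}\Big)\frac{nR^2}\ell\ge\frac{nR^2}{256\ell}
\]
for a large enough $\lambda=\lambda(p,s)$. Since $\ell\le20\lambda s\sqrt W$, we conclude as in Theorem \ref{thm:lower}.
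\end{proof}

\section{Conclusion}
For $p$-uniformly convex stage costs and a quadratic switching cost, the minimax regret per unit path length is of order $\cR_d(W)$. Its exponent changes between dimensions one and two and is constant thereafter. RHAPD attains this rate when its step sizes follow a schedule of ramps, and attains only $\cR_d(\sqrt W)$ when they are fixed.

Our constants are not optimized and deteriorate as $p\to2$, and we have not evaluated the schedule numerically. The proof of Lemma \ref{lem:sweep} uses the quadratic form of the switching cost, so the general switching costs of \cite{ssr} remain open. It is also open whether gradient steps, as in RHAPD-S \cite{ssr}, can attain the same rates for smooth stage costs.

\section*{Appendix A (Weighted descent inequalities)}
If $w_{N+1}=0$ and $e_0=0$, summation by parts gives
\begin{equation}\label{sbp}
\sum\psi_t\ip{w_{t+1}-w_t}{e_t}=-\sum\psi_t\ip{w_t}{\D e_t}-\sum\D\psi_t\ip{w_t}{e_{t-1}} .
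\end{equation}
Taking $\bw=\D\bx^\star$ and $\be=\bx-\bx^\star$, we obtain
\begin{equation}\label{identity}
E_\psi(\bx)=J_\psi(\bx)-J_\psi(\bx^\star)+\sum\D\psi_t\ip{\D x_t^\star}{x_{t-1}-x^\star_{t-1}} .
\end{equation}
An admissible weight satisfies $|\D\psi_t|\le h\min\{\psi_t,\psi_{t-1}\}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\Big|\sum\D\psi_t\ip{w_t}{e_{t-1}}\Big|\le h\norm{\bw}_\psi\Big(\sum_{t<N}\psi_t\norm{e_t}^2\Big)^{1/2}.
\end{equation}

\begin{lemma}[\textbf{One sweep}]\label{lem:sweep}
Let $\psi$ be admissible, $\Phi\in\{J_\psi,E_\psi\}$ and $\bu\in\cX^N$. Write $\bx=\bx^{(k-1)}$, $\bx^+=\bx^{(k)}$, $\bD=\bx^+-\bx$ and $s=s_k$. Then
\begin{align}
\Phi(\bx^+)+\frac1{2s}\norm{\bD}_\psi^2&\le(1+2h^2s)\,\Phi(\bx),\label{descent}\\
\Phi(\bx^+)+\frac{1-2h^2s}{2s}\norm{\bx^+-\bu}_{\psi,m}^2&\le2\Phi(\bu)+\frac1{2s}\norm{\bx-\bu}_{\psi,m}^2+\frac{s-1}{2s}\norm{\bD}_\psi^2 .\label{compare}
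\end{align}
\end{lemma}
\begin{proof}
First let $\Phi=J_\psi$. Put $r_t=x_t-x_{t-1}^+$ for $t\le N$ and $r_{N+1}=0$. For $t<N$ we have $2x_t-x_{t-1}^+-x_{t+1}=r_t-r_{t+1}-\Delta_t$. The optimality condition of \eqref{update} is therefore
\begin{equation}\label{opt}
g_t:=r_{t+1}-r_t-\frac{m_t}s\Delta_t\in\partial f_t(x_t^+),\qquad1\le t\le N .
\end{equation}
Let $\be=\bx^+-\bu$. Convexity gives $f_t(x_t^+)-f_t(u_t)\le\ip{g_t}{e_t}$. Since $\D x_t^+-r_t=\Delta_t$,
\[
\tfrac12\norm{\D x_t^+}^2-\tfrac12\norm{\D u_t}^2-\ip{r_t}{\D e_t}=\tfrac12\norm{\Delta_t}^2-\tfrac12\norm{r_t-\D u_t}^2 .
\]
Summing with weights $\psi_t$ and using \eqref{sbp} with $\bw=\br$,
\begin{equation}\label{master}
J_\psi(\bx^+)-J_\psi(\bu)\le\tfrac12\norm{\bD}_\psi^2-\tfrac12\norm{\br-\D\bu}_\psi^2-\tfrac1s\ip{\bD}{\be}_{\psi,m}-\sum\D\psi_t\ip{r_t}{e_{t-1}} .
\end{equation}

To prove \eqref{compare}, write $\br=(\br-\D\bu)+\D\bu$. By \eqref{cs}, the last term of \eqref{master} is at most
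\[
\tfrac12\norm{\br-\D\bu}_\psi^2+\tfrac12\norm{\D\bu}_\psi^2+h^2\norm{\be}_\psi^2 .
\]
Here $\frac12\norm{\D\bu}_\psi^2\le J_\psi(\bu)$, because $f_t\ge0$. Moreover,
\[
-2\ip{\bD}{\be}_{\psi,m}=\norm{\bx-\bu}^2_{\psi,m}-\norm{\be}^2_{\psi,m}-\norm{\bD}^2_{\psi,m}.
\]
Since $\norm\cdot_\psi\le\norm\cdot_{\psi,m}$, this proves \eqref{compare}.

To prove \eqref{descent}, take $\bu=\bx$ in \eqref{master}. Then $\be=\bD$ and $r_t=\D x_t-\Delta_{t-1}$, and the right side equals
\[
\sum_{t<N}\Big(\frac{\D\psi_{t+1}}2-\frac{\psi_t}s\Big)\norm{\Delta_t}^2+\Big(\frac12-\frac ms\Big)\psi_N\norm{\Delta_N}^2-\sum\D\psi_t\ip{\D x_t}{\Delta_{t-1}} .
\]
By \eqref{hprop}, the coefficient for $t<N$ is at most $-\frac3{4s}\psi_t$. Since $1\le s\le m$, the coefficient for $t=N$ is at most $-\frac1{2s}\psi_N$. By \eqref{cs}, the last term is at most $\frac1{4s}\sum_{t<N}\psi_t\norm{\Delta_t}^2+h^2s\norm{\D\bx}_\psi^2$. As $\norm{\D\bx}_\psi^2\le2J_\psi(\bx)$, this proves \eqref{descent}.

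The argument used only \eqref{opt} and the convexity and non-negativity of $f_t$. Subtracting $g_t^\star$ from \eqref{opt} shows that $\bx-\bx^\star$ and $\bx^+-\bx^\star$ satisfy \eqref{opt} for the costs $\tilde f_t\ge0$ and initial point $0$. Hence both inequalities also hold for $\Phi=E_\psi$.
\end{proof}

\begin{lemma}[\textbf{Consecutive sweeps}]\label{lem:run}
Let $\psi,\Phi,\bu$ be as above, let $0\le i<j\le W$, and put $T=s_{i+1}+\dots+s_j$. Suppose that $A\ge0$ satisfies $A+s_{i+1}+\dots+s_{k-1}\ge s_k(s_k-1)$ for all $i<k\le j$. Then
\[
(A+T)\Phi(\bx^{(j)})+\tfrac12\norm{\bx^{(j)}-\bu}_{\psi,m}^2\le e^{5h^2T}\Big(A\,\Phi(\bx^{(i)})+\tfrac12\norm{\bx^{(i)}-\bu}_{\psi,m}^2+2T\,\Phi(\bu)\Big).
\]
For fixed steps one may take $A=s(s-1)$. For a ramp of length $n$ one may take $A=0$, and $T\ge n^2/4$.
\end{lemma}
\begin{proof}
Let $A_k=A+s_{i+1}+\dots+s_k$ and $V_k=A_k\Phi(\bx^{(k)})+\frac12\norm{\bx^{(k)}-\bu}^2_{\psi,m}$. Add $A_{k-1}$ times \eqref{descent} to $s_k$ times \eqref{compare}. Since $A_{k-1}\ge s_k(s_k-1)$, the terms in $\bD$ can be dropped. As $2h^2s_k\le\frac18$, we get
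\[
V_k\le\frac{1+2h^2s_k}{1-2h^2s_k}\big(V_{k-1}+2s_k\Phi(\bu)\big)\le e^{5h^2s_k}\big(V_{k-1}+2s_k\Phi(\bu)\big).
\]
Iterating proves the inequality. The first $k-1$ parameters of a ramp sum to $\frac{(k-1)(k+2)}4\ge\frac{k+1}2\cdot\frac{k-1}2$, and all $n$ of them sum to $\frac{n(n+3)}4$.
\end{proof}

\section*{Appendix B (Tracking a comparator)}
\begin{lemma}\label{lem:track}
Let $\psi$ be admissible, $\Phi\in\{J_\psi,E_\psi\}$ and $\bu\in\cX^N$. For both schedules, \eqref{track} holds, and
\begin{equation}\label{first}
\Phi(\bx^{(1)})+\norm{\bx^{(1)}-\bu}_{\psi,m}^2\lesssim\Phi(\bu)+\Gamma_\psi(\bu).
\end{equation}
\end{lemma}
\begin{proof}
Since $\bx^{(0)}=\bth-\D\bth$, we have $\norm{\bx^{(0)}-\bu}^2_{\psi,m}\le2\Gamma_\psi(\bu)$.

\subsubsection*{Case of RHAPD-R}
Here $s_1=1$, so \eqref{first} follows from \eqref{compare}. Apply Lemma \ref{lem:run} to each ramp in turn, dropping the $\Phi$ term on the left except in the last ramp. By \eqref{ramps} and \eqref{hprop},
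\[
\frac{W^2}{256}\,\Phi(\bx^{(W)})\le e^{5/16}\big(\Gamma_\psi(\bu)+2W^2\Phi(\bu)\big),
\]
which is \eqref{track}.

\subsubsection*{Case of fixed steps}
Let $\bw=\bx^{(1)}-\bth$ and $\tau=s/(s+1)$. For $t<N$, the argument of the proximal map in the first sweep is $\theta_t+\tau w_{t-1}-(1-\tau)\D\theta_t$. This map is non-expansive and fixes $\theta_t$, so
\[
\norm{w_t}^2\le\tau\norm{w_{t-1}}^2+(1-\tau)\norm{\D\theta_t}^2 .
\]
Similarly, $\norm{w_N}\le\norm{w_{N-1}}+\norm{\D\theta_N}$. Since $\tau(1+h)\le(s+\frac14)/(s+1)<1$, summing with weights $\psi_t$ gives $\norm{\bw}_\psi\lesssim\norm{\D\bth}_\psi$. Thus $\norm{\bx^{(1)}-\bx^{(0)}}^2_\psi\lesssim\Gamma_\psi(\bu)$, and \eqref{compare} gives \eqref{first}.

Now apply Lemma \ref{lem:run} with $i=1$, $j=W$ and $T=s(W-1)\gtrsim h^{-2}$. Together with \eqref{first}, this gives \eqref{track}.
\end{proof}

\section*{Appendix C (Construction of the comparators)}
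\begin{lemma}\label{lem:comp}
Every admissible weight $\psi$ satisfies
\begin{equation}\label{Etheta}
E_\psi(\bth)\le\tfrac12\norm{\D\bth}_\psi^2+h^2\delta^2\sum\psi_t .
\end{equation}
Moreover, the weight $1-\chi$ from \eqref{weights} is admissible, and \eqref{quiet} holds for some $\bu\in\cX^N$.
\end{lemma}
\begin{proof}
Let $\psi$ be admissible, put $\omega_t=\D\psi_t/\psi_t$, and let $c_t\in[0,1]$ satisfy $|\omega_t|\le hc_{t-1}$. The choice $c\equiv1$ is always allowed. For $\bu\in\cX^N$ and $\bz=\bu-\bx^\star$, identity \eqref{identity} reads
\[
E_\psi(\bu)=\sum\psi_t\big(f_t(u_t)-f_t(x_t^\star)+B_t\big),\qquad
B_t:=\tfrac12\norm{\D u_t}^2-\tfrac12\norm{\D x_t^\star}^2+\omega_t\ip{\D x_t^\star}{z_{t-1}} .
\]
Completing the square gives
\begin{equation}\label{Bt}
B_t\le\tfrac12\norm{\D u_t}^2+\tfrac12\omega_t^2\norm{z_{t-1}}^2 .
\end{equation}
Suppose that
\begin{equation}\label{better}
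f_t(u_t)-f_t(x_t^\star)\le-\norm{z_t}^p\qquad\text{for all }t.
\end{equation}
Then, since $\psi_{t+1}\le2\psi_t$ and $z_0=0$,
\begin{equation}\label{absorb}
\sum\psi_t\Big(f_t(u_t)-f_t(x_t^\star)+\tfrac12\omega_t^2\norm{z_{t-1}}^2\Big)\le h^2\delta^2\sum\psi_tc_t .
\end{equation}
Indeed, the left side is at most $\sum\psi_t(h^2c_t\norm{z_t}^2-\norm{z_t}^p)$, and a summand can be positive only when $\norm{z_t}<\delta$.

The choice $\bu=\bth$ satisfies \eqref{better}, because $0\in\partial f_t(\theta_t)$. Hence
\begin{equation}\label{Etheta2}
E_\psi(\bth)\le\tfrac12\norm{\D\bth}_\psi^2+h^2\delta^2\sum\psi_tc_t ,
\end{equation}
which proves \eqref{Etheta}.

From now on let $\psi_t=1-\chi_t=\eta/(\eta+a_t)$. By \eqref{aprop}, this weight is admissible and $|\omega_t|=|\D a_t|/(\eta+a_{t-1})\le h\chi_{t-1}$. We may therefore take $c=\chi$. Using $\chi_t\le a_t/\eta$, we have
\begin{equation}\label{mass}
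h^2\delta^2\sum\psi_t\chi_t\lesssim Q,\qquad\psi_ta_t\le\eta .
\end{equation}

\subsubsection*{Case $d\ge2$}
Take $\bu=\bth$. Then $h^2\Gamma_\psi(\bth)\le\norm{\D\bth}_\psi^2\le\eta\pn=Q$. Now \eqref{quiet} follows from \eqref{Etheta2} and \eqref{mass}.

\subsubsection*{Case $d=1$}
We clip $\bx^\star$ to a slowly moving interval that contains the minimizer. For $0\le t\le N$ let
\[
v_t=\sum_{i=1}^tq^{t-i}\D\theta_i,\qquad I_t=[\theta_t-v_t-a_t,\ \theta_t-v_t+a_t].
\]
Since $|v_t|\le a_t$, we have $\theta_t\in I_t$. Since $\D\theta_t-\D v_t=(1-q)v_{t-1}$, each endpoint moves by at most $b_t:=2ha_t$ between times $t-1$ and $t$.

Let $u_t$ be the projection of $x_t^\star$ onto $I_t$. Then $u_0=x_0$, and $u_t$ lies between $\theta_t$ and $x_t^\star$, so $u_t\in\cX$. Some $g\in\partial f_t(u_t)$ satisfies $g\cdot(x_t^\star-u_t)\ge0$: take $g=0$ if $u_t=\theta_t$, and any subgradient otherwise. Hence \eqref{better} holds. We claim that
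\begin{equation}\label{B1}
B_t\le2b_t^2+\tfrac12\omega_t^2z_{t-1}^2 .
\end{equation}

If $z_{t-1}z_t>0$, then $u_{t-1}$ and $u_t$ are endpoints on the same side. Thus $|\D u_t|\le b_t$, and \eqref{Bt} gives the claim.

Otherwise $V:=\D z_t$ satisfies $|z_{t-1}|\le|V|$. If $V=0$ then $B_t=0$, so by symmetry let $V>0$. Either $z_t>0$, and $u_t$ is the left endpoint of $I_t$, or $z_{t-1}<0$, and $u_{t-1}$ is the right endpoint of $I_{t-1}$. In both cases $\D u_t\le b_t$, that is, $\D x_t^\star\le b_t-V$. Since $|\omega_t|\le\frac14$, the number $V+\omega_tz_{t-1}$ lies in $[\frac34V,\frac54V]$. Therefore
\[
B_t=\D x_t^\star\,(V+\omega_tz_{t-1})+\tfrac12V^2\le\tfrac54b_tV-\tfrac14V^2\le2b_t^2 .
\]
This proves \eqref{B1}.

By \eqref{absorb} and \eqref{B1}, $E_\psi(\bu)\le8h^2\sum\psi_ta_t^2+h^2\delta^2\sum\psi_t\chi_t$. Since $|u_t-\theta_t|\le2a_t$, we also have $\Gamma_\psi(\bu)\le5\sum m_t\psi_ta_t^2$. Finally, \eqref{hprop}, \eqref{aprop} and \eqref{mass} give
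\[
h^2\sum m_t\psi_ta_t^2\le h^2\eta\sum m_ta_t\lesssim h\eta\pn=Q .
\]
Together with \eqref{mass}, this proves \eqref{quiet}.
\end{proof}

\section*{Appendix D (Regret in an arbitrary window)}
\begin{lemma}\label{lem:local}
Let $t\in\mathbb Z$. For RHAPD-R with $W\ge5p/(p-2)$, inequality \eqref{local} holds. For fixed steps, if $\norm{\D\theta_i}\le\Lambda$ for all $i$, then $E_{\varphi^t}(\bx^{(W)})\le C_{p,s,\Lambda}\,h\delta^2$.
\end{lemma}
\begin{proof}
The weight $\varphi=\varphi^t$ is admissible, and $\sum_i\varphi_i\le3/h$. Put
\[
\alpha=\frac12+\frac1p<1,\qquad\beta=\frac1{1-\alpha}=\frac{2p}{p-2},\qquad\varrho_k=1+\frac{E_\varphi(\bx^{(k)})}{h\delta^2},
\]
and note that $\delta^p=h^2\delta^2=h^\beta$.

Let $\bz=\bx^{(k)}-\bx^\star$. Since $\tilde f_i(z)\ge\norm z^p$, H\"older's inequality and the definition of $E_\varphi$ give
\[
\norm{\bz}_\varphi^2\le(3/h)^{1-2/p}(h\delta^2\varrho_k)^{2/p}\lesssim\frac{\delta^2}h\varrho_k^{2/p},\qquad\norm{\D\bz}_\varphi^2\le2h\delta^2\varrho_k .
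\]
Since $z_0=0$ and $2/p\le\alpha$,
\[
\varphi_N\norm{z_N}^2=\sum_{i=1}^N\big(\varphi_i\norm{z_i}^2-\varphi_{i-1}\norm{z_{i-1}}^2\big)\le2\norm{\bz}_\varphi\norm{\D\bz}_\varphi+h\norm{\bz}_\varphi^2\lesssim\delta^2\varrho_k^\alpha .
\]
As $m\le1/h$, it follows that $\norm{\bz}^2_{\varphi,m}\lesssim\delta^2\varrho_k^\alpha/h$. Apply Lemma \ref{lem:run} with $\Phi=E_\varphi$ and $\bu=\bx^\star$, for which $\Phi(\bu)=0$. Using $h^2T\le1$ and $\varrho_i\ge1$, we obtain
\begin{equation}\label{rec}
\varrho_j\lesssim\frac AT\varrho_i+\frac{\varrho_i^\alpha}{h^2T}.
\end{equation}
To start this recursion, note that $\norm{\D\bth}_\varphi^2\le a_t^2$ and hence $\Gamma_\varphi(\bth)\le a_t^2/h$. Then \eqref{first} and \eqref{Etheta} give
\begin{equation}\label{rho1}
\varrho_1\lesssim(1+a_t)^2h^{-\beta}.
\end{equation}

\subsubsection*{Case of RHAPD-R}
By \eqref{ramps}, the $i$-th ramp from the end has $A=0$ and $h^2T\gtrsim4^{-i}$. By \eqref{rec}, it turns a value $\varrho$ into at most $C4^i\varrho^\alpha$, where $C=C(p)\ge1$. The first ramp is the first sweep, and at least $W/2-1$ ramps follow it. Hence
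\[
\log\varrho_W\le\sum_{i\ge0}\alpha^i\log(C4^i)+\alpha^{W/2-1}\log\varrho_1 .
\]
The series converges, and $\alpha^{W/2-1}\log(1/h)$ is bounded uniformly in $W$. For $W\ge5p/(p-2)=5\beta/2$ we have $W/2-1\ge3\beta/4$, so $\alpha^{W/2-1}\le e^{-3/4}<\frac12$. Now \eqref{rho1} gives $\varrho_W\lesssim1+a_t$, which proves \eqref{local}.

\subsubsection*{Case of fixed steps}
Constants may now depend on $\Lambda$. We have $a_t\lesssim1/h$, so \eqref{rho1} gives $\varrho_1\lesssim W^{1+\beta/2}\le W^\beta$. By \eqref{descent} and \eqref{hprop}, $\varrho_j\le2\varrho_i$ whenever $i\le j$. By \eqref{rec}, there is $C\ge1$ such that
\[
\varrho_{2n}\le C\Big(\frac{\varrho_n}n+\frac Wn\varrho_n^\alpha\Big)\qquad\text{for }2n\le W .
\]
We claim that $\varrho_n\le B(W/n)^\beta$ for every power of two $n\le W$, where $B$ is a large constant with $B^{1-\alpha}\ge2^{\beta+1}C$. For $n\le2^{\beta+2}C$ this follows from $\varrho_n\le2\varrho_1$. If the claim holds for $n$ and $2^{\beta+2}C<2n\le W$, then $1+\alpha\beta=\beta$ gives
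\[
\varrho_{2n}\le(W/n)^\beta\big(2^{-\beta-1}B+CB^\alpha\big)\le B\big(W/(2n)\big)^\beta .
\]
This proves the claim. Taking $n\in(W/2,W]$ yields $\varrho_W\le2^{\beta+1}B$.
\end{proof}

\section*{Appendix E (Proof of Lemma \ref{lem:hard})}
Let $\kappa=\ell$ if $d=1$ and $\kappa=2$ if $d\ge2$. Let $Y_1,\dots,Y_n$ solve the strictly diagonally dominant system
\begin{equation}\label{EL}
(2+\kappa)Y_j=Y_{j-1}+Y_{j+1}+\kappa\sigma_jR,\qquad Y_0=0,\quad Y_{n+1}=Y_n .
\end{equation}
Considering an index that maximizes $|Y_j|$ shows that $|Y_j|\le R$ for all $j$.

Let the first coordinate of $\by$ interpolate the values $Y_j$ at the times $j\ell$ linearly, and let it equal $Y_n$ at time $N$. For $d\ge2$, put $\zeta_j=\xi(1-\sigma_jY_j/R)\in[0,2\xi]$. Let the second coordinate be $\zeta_j/3$ at the $j$-th event and zero at other times. All remaining coordinates are zero.

\subsubsection*{Part (a)}
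Let $J^0$ be the objective with stage costs $f_t^0$. We check that $\by$ satisfies the optimality conditions of $J^0$ on $\mathbb R^{dN}$.

Away from the events, the conditions for the first coordinate say that it is linear in time, with zero slope at the end. For $d=1$, the condition at the $j$-th event is \eqref{EL}. For $d\ge2$, the first two components of $\nabla f^0_{j\ell}(y_{j\ell})$ are
\[
-\frac{2\zeta_j}3\cdot\frac{\xi\sigma_j}R=\frac2\ell(Y_j-\sigma_jR)\qquad\text{and}\qquad-\frac{2\zeta_j}3 .
\]
The switching costs contribute $(2Y_j-Y_{j-1}-Y_{j+1})/\ell$ and $2\zeta_j/3$, respectively, so both totals vanish. At any other time, the switching costs contribute at most $4\xi/3$ in absolute value to the second component. This is cancelled by a subgradient of $2\xi|x_{[2]}|$ at zero.

Thus $\by$ minimizes $J^0$. Since the $f_t^0$ are convex and the switching cost is quadratic,
\[
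J^0(\bx)-J^0(\by)\ge\tfrac12\sum\norm{\D x_t-\D y_t}^2 .
\]
We have $\norm{y_t}\le2R$, so $\by$ is feasible. Also $\norm{y_t-\theta_t}\le2R$ and $R^{p-2}=c_0^{p-2}/\ell^2$. Hence
\[
J(\bx^\star)\le J(\by)\le J^0(\by)+2n\ell\cdot2^{p-2}(2R)^p\le J^0(\by)+\frac{nR^2}{512\ell}.
\]
Since $J(\bx)\ge J^0(\bx)$, part (a) follows.

\subsubsection*{Part (b)}
Changing $\sigma_j$ from $-1$ to $1$ changes $Y$ by the solution $Z$ of
\[
(2+\kappa)Z_i=Z_{i-1}+Z_{i+1}+2\kappa R\,\mathbf 1\{i=j\},\qquad Z_0=0,\quad Z_{n+1}=Z_n .
\]
The equation excludes a negative minimum, and it excludes a positive maximum at any $1\le i\le n$ with $i\ne j$. Thus $0\le Z_i\le Z_j$ for all $i$. Since $\kappa\ge2$,
\[
Z_j\ge\frac{2\kappa R}{2+\kappa}\ge R,\qquad Z_{j-1}\le\frac{2Z_j}{2+\kappa}\le\frac{Z_j}2 .
\]
For $(j-1)\ell<t\le j\ell$, the first coordinate of $\D y_t$ is $(Y_j-Y_{j-1})/\ell$. Conditionally on $w$ and the other signs, it therefore takes two equally likely values that differ by at least $R/(2\ell)$. Its mean squared distance from $w_{[1]}$ is at least $R^2/(16\ell^2)$. \qed

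\end{document}
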